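\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\smin}{\underline{\lambda}}
\newcommand{\V}{\mathcal{V}}

\title{A Short Stability Proof for Guarded Data-Driven Control of\\ Slowly Switched Linear Systems under Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Liu, Li, Sun, Wang and Chen on input-to-state practical stability (ISpS) of unknown switched linear systems. Their controller probes the plant when a decay test fails, and then solves a data-based semi-definite program (SDP). Their proof rests on the claim that the controller's event times track the switching times exactly. We give a short, self-contained proof that does not require any switch to be detected. For finitely many controllable modes, sufficiently small noise and sufficiently long dwell time, it yields an exponential ISpS estimate in two cases. The estimate holds on every trajectory once three guards, governed by one sufficiently large integer, are added to the controller. It also holds for the unmodified controller on every trajectory that satisfies the timing claim. Some qualification is needed: for every test rate in $[0.1,1)$, the unmodified controller has an unbounded trajectory on a two-dimensional plant with no noise and no switching.
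\end{abstract}

\section{Introduction}

Direct data-driven control computes feedback laws from measured trajectories. For a controllable linear time-invariant (LTI) plant, the fundamental lemma of \citet{willems} shows that one sufficiently exciting experiment can take the place of a model. Quantitative versions are due to \citet{coulson} and \citet{berberich}, the latter building on \citet{green}. For noisy data, \citet{depersis} obtain stabilizing gains from a regularized semi-definite program (SDP).

Switching makes the problem harder, because a window of recent samples may mix two modes. \citet{rotulo} handle noise-free data by exciting the plant and solving an SDP at every step. \citet{eising} allow noise and monitor a Lyapunov function. They require prior data from every mode, and exclude switches while online measurements are being collected. Lyapunov-triggered gain updates for time-varying plants are studied by \citet{iannelli}.

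The closest work is \citet{liu}, which allows noise and needs no prior data from the individual modes. Its main result, Theorem 3.2, asserts input-to-state practical stability (ISpS) under small noise and slow switching. We know of no other proof of that result. The constants in its hypothesis are taken from Lemma 3.4 of the same paper, according to which probing starts exactly at each switch and the gain is frozen exactly one buffer length later. These timing identities do not hold in general, and the closed loop can in fact diverge.

Our aim is a short and complete proof under the same assumptions on the plant. We cut time into cycles, each beginning with a probe. If no switch affects a cycle, the SDP makes the state decay. If a switch does affect it, the state still decays for as long as the controller's test raises no alarm, so only a bounded factor is lost. Each switch affects at most two cycles, and a long dwell time absorbs these factors.

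The contributions are as follows. The first two assume finitely many controllable modes and sufficiently small noise.
\begin{itemize}
\item[c1)] An explicit feasible point bounds the value of the SDP whenever the buffer contains a complete probe of one mode. Neither the bound nor the admissible noise level depends on the size of the state.
\item[c2)] For sufficiently long dwell time, one argument proves exponential ISpS for the controller of \citet{liu} with three guards added, and the same estimate for the unmodified controller wherever the timing identities hold (Theorem~\ref{thm:main}).
\item[c3)] We do not prove ISpS of the unmodified controller without the timing identities. We show that this statement is false for every test rate $\lambda_0\in[0.1,1)$ (Proposition~\ref{prop:counter}).
\end{itemize}

\emph{Notation:} Time intervals consist of integers. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_l$ is the $l$-th unit vector. We write $\smin(M):=\min_{\|v\|=1}\|v'M\|$. If $\smin(M)>0$, then $M$ has a right inverse $M^\dagger$ of norm $1/\smin(M)$. For a signal $d$, let $\|d_k\|_\infty:=\max_{0\le t<k}\|d(t)\|$, with $\|d_0\|_\infty:=0$. The Hankel matrix $H_L(u)$ of $u(0),\dots,u(N-1)$ has columns $[u(t)'\ \cdots\ u(t+L-1)']'$, $0\le t\le N-L$.

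\begin{definition}[\citealp{coulson}]
For $\bar w>0$, a sequence $u$ is $\bar w$-persistently exciting of order $L$ if $\smin(H_L(u))\ge\bar w$.
\end{definition}

\section{Preliminaries and Problem Formulation}

We first record two facts about a single linear system, and then state the switched problem.

\subsection{Data-driven control of a single mode}

Consider
\begin{equation}\label{eq:lti}
x(k+1)=Ax(k)+Bu(k)+d(k),\qquad \|d(k)\|\le\bar d,
\end{equation}
with $x(k)\in\mathbb R^{n_x}$ and $u(k)\in\mathbb R^{n_u}$. Put $z(k):=[u(k)'\ x(k)']'$ and $N:=(n_x+1)n_u+n_x$. At time $k$, a buffer holds the last $T$ transitions,
\[
W_{k-1}:=[z(k-T)\ \cdots\ z(k-1)],\qquad X_k:=[x(k-T+1)\ \cdots\ x(k)].
\]
For a fixed $\alpha>0$, the gain $K$ is obtained from
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{K,P,G}\quad & J:=\tr(P)+\tr(KPK')+\alpha\tr(GPG')\\
\text{subject to}\quad & W_{k-1}G=\begin{bmatrix}K\\ I\end{bmatrix},\qquad (X_kG)P(X_kG)'\preceq P-I,\qquad P\succeq I.
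\end{aligned}
\end{equation}
This is SDP (9) of \citet{liu}, which originates in \citet{depersis}, after substituting $Q=GP$ and eliminating the slack variables. Since $P\succeq I$, a feasible point with $J\le\gamma$ satisfies
\begin{equation}\label{eq:bounds}
I\preceq P\preceq\gamma I,\qquad \|K\|\le\sqrt\gamma,\qquad \|GP^{1/2}\|\le\sqrt{\gamma/\alpha}.
\end{equation}
The sublevel sets are therefore compact, and the minimum is attained whenever \eqref{eq:sdp} is feasible. Any minimizer may be used below.

The first lemma turns a bound on the cost into a decay rate.

\begin{lemma}\label{lem:decay}
Let all transitions in the buffer obey \eqref{eq:lti}, and let $(K,P,G)$ be feasible for \eqref{eq:sdp} with $J\le\gamma$. If $\bar d\le\sqrt{\alpha/(16T\gamma^3)}$, then
\[
\|(A+BK)^t\|\le\sqrt\gamma\,\Big(1-\frac1{4\gamma}\Big)^t\qquad\text{for all }t\ge0.
\]
\end{lemma}

The second is the excitation bound of \citet{green} and \citet{berberich}, with a noise term added. Both lemmas are proved in the Appendix.

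\begin{lemma}\label{lem:pe}
Let $(A,B)$ be controllable. There are $a,b>0$, depending only on $(A,B)$, such that every trajectory of \eqref{eq:lti} whose input $u(0),\dots,u(N-1)$ is $\bar w$-persistently exciting of order $n_x+1$ satisfies
\[
\smin([z(0)\ \cdots\ z(N-1)])\ge a\bar w-b\bar d.
\]
\end{lemma}

\subsection{The switched system and the problem}

The plant is
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k)+d(k),\qquad k\ge0,
\end{equation}
where $\sigma$ takes values in a finite set $\mathcal M$. The controller knows neither the matrices nor $\sigma$. The \emph{switching instants} are $s_0:=0$ and the times $s_1<s_2<\cdots$ at which $\sigma(k)\ne\sigma(k-1)$. The dwell time $\tau$ is the smallest gap between them, with $\tau=\infty$ for constant $\sigma$. Samples with negative indices come from an offline experiment. The following assumptions are those of \citet{liu}.

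\begin{assumption}[Controllability]\label{as:ctrl}
Every pair $(A_i,B_i)$, $i\in\mathcal M$, is controllable.
\end{assumption}

\begin{assumption}[Bounded disturbance]
$\|d(k)\|\le\bar d$ for all $k\ge0$.
\end{assumption}

\begin{assumption}[Data and dwell time]\label{as:data}
$\tau>T\ge2N-1$, and \eqref{eq:sdp} is feasible at $k=0$.
\end{assumption}

\begin{problem}
Show that, for small $\bar d$ and large $\tau$, a controller based on \eqref{eq:sdp} gives
\[
\|x(k)\|\le c\,\nu^k\|x(0)\|+c\,\|d_k\|_\infty+c_0\qquad\text{for all }x(0)\text{ and }k\ge0,
\]
with constants $c,c_0>0$ and $\nu\in(0,1)$.
\end{problem}

This is ISpS in the sense of \citet{jiang}, with an exponential transient and a linear gain.

\section{Robust Data-driven Switched Control}

We describe the controller, bound the value of its SDP, and then prove stability.

\subsection{The original and the guarded controller}

Fix $\bar w>0$. A \emph{probe} is an input sequence of length $N$ that is $\bar w$-persistently exciting of order $n_x+1$ and whose terms have norm at most $\delta_\epsilon$. Probes exist for every $\delta_\epsilon\ge\bar w$. For instance, following \citet{alsalti}, apply $\bar we_l$ at step $l(n_x+1)-1$ for $l=1,\dots,n_u$, and zero at the other steps of $[0,N-1]$. The Hankel matrix is then $\bar w$ times a permutation matrix.

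The controller runs in \emph{cycles} $[k_j,k_{j+1})$, with $k_0=0$ and an intermediate time $k^j$ satisfying $k_j+N<k^j<k_{j+1}$. The last cycle may be infinite.
\begin{itemize}
\item On $[k_j,k_j+N-1]$ the input is a probe. At all other times $u(k)=K(k)x(k)$.
\item At $k=0$ and at each $k\in[k_j+N,k^j]$, the pair $(K(k),P(k))$ is updated by solving \eqref{eq:sdp}. At all other times it keeps its previous value.\footnote{Equations (12)--(13) of \citet{liu} hold $(Q,P)$ between updates. We hold the gain itself, as the proofs in that paper do. The distinction plays no role in Section~\ref{sec:example}, where a held gain is never applied.}
\end{itemize}

The event times are derived from $\V(k):=x(k)'P(k)x(k)$, a rate $\lambda_0\in(0,1)$ and a threshold $\delta_V>0$. The test \emph{passes} at $k$ if $\V(k)\le\lambda_0\V(k-1)$, and \emph{fails} otherwise.

The \emph{original controller} considers only times with $\V(k)>\delta_V$. Among these, the $k_j$, $j\ge1$, are the times at which the test turns from pass to fail, and the $k^j$ are those at which it turns from fail to pass. Lemma 3.4 of \citet{liu} claims that
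\begin{equation}\label{eq:timing}
k_j=s_j,\qquad k^j=s_j+T\qquad\text{for all }j.
\end{equation}
This cannot hold for all switching signals, because the data up to time $s_1$ do not depend on $\sigma(s_1)$.

The \emph{guarded controller} uses an integer $h>T$ and makes three changes.
\begin{itemize}
\item[g1)] $k^j$ is the first time in $(k_j+N,k_j+T]$ selected by the original rule, or $k_j+T$ if there is none.
\item[g2)] $k_{j+1}$ is the first time $k\ge k_j+h$ at which the test fails and $\V(k)>\delta_V$, whatever the outcome at $k-1$.
\item[g3)] An update at a time $k>0$ is skipped if \eqref{eq:sdp} is infeasible or its value exceeds $h$.
\end{itemize}
The guards enforce three properties that \citet{liu} claim for the original controller: updating stops within $T$ steps, probes are far apart, and the solutions used have bounded cost. Guard g2) is a dwell-time logic of the kind used in supervisory control \citep{morse}.

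\subsection{Feasibility of SDP \eqref{eq:sdp}}

As in \citet{rotulo}, $N$ exciting samples from one mode suffice for feasibility. The next lemma makes this uniform under noise. Its proof is in the Appendix.

\begin{lemma}\label{lem:feas}
Under Assumptions \ref{as:ctrl}--\ref{as:data}, there are $\delta_1>0$ and $\Gamma\ge1$, depending only on the modes, $\alpha$ and $\bar w$, with the following property. If $\bar d\le\delta_1$ and the buffer contains a complete probe during which $\sigma$ is constant, then \eqref{eq:sdp} is feasible with value at most $\Gamma$, whatever the other samples are.
\end{lemma}

From now on, put
\begin{equation}\label{eq:const}
\delta_d:=\min\Big\{\delta_1,\sqrt{\alpha/(16T\Gamma^3)}\Big\},\qquad \rho:=1-\frac1{4\Gamma}.
\end{equation}

\subsection{Stability analysis}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:ctrl}--\ref{as:data} hold with $\bar d\le\delta_d$. There is an integer $h_0$, depending only on the modes, $\alpha$, $\bar w$ and $T$, with the following property. For every integer $h\ge h_0$ and every $\lambda_0\in(0,1)$, there are $\bar\tau,c>0$ and $\nu\in(0,1)$ such that, if $\tau\ge\bar\tau$, then
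\begin{equation}\label{eq:isps}
\|x(k)\|\le c\,\nu^k\|x(0)\|+c\big(\|d_k\|_\infty+\delta_\epsilon+\sqrt{\delta_V}\big)\qquad\text{for all }k\ge0
\end{equation}
\begin{itemize}
\item[(i)] on every trajectory of \eqref{eq:sys} under the guarded controller, and
\item[(ii)] on every trajectory of \eqref{eq:sys} under the original controller that satisfies \eqref{eq:timing}.
\end{itemize}
The constants do not depend on $\delta_\epsilon$, $\delta_V$, $\sigma$, $d$, $x(0)$ or the offline data.
\end{theorem}

\begin{proof}
We will choose $\bar\tau\ge h$. In both cases we then have
\[
k^j\le k_j+T,\qquad k_{j+1}\ge k_j+h.
\]
Fix $k$ and put $\omega:=\|d_k\|_\infty+\delta_\epsilon+\sqrt{\delta_V}$. States are estimated only up to time $k$. Let $\gamma\ge1$. If step $t$ applies a probe, or a gain of norm at most $\sqrt\gamma$, then
\begin{equation}\label{eq:growth}
\|x(t+1)\|+\omega\le C_\gamma(\|x(t)\|+\omega),\qquad C_\gamma:=2+\max_{i\in\mathcal M}\big(\|A_i\|+\sqrt\gamma\,\|B_i\|\big).
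\end{equation}
Say that a switching instant $s$ \emph{spoils} cycle $j$ if $k^j-T<s<k_{j+1}$. A cycle that is not spoiled is \emph{clean}.

\medskip
\emph{Step 1: Clean cycles contract.}
In a clean cycle, one mode $i$ is active throughout $[k^j-T,k_{j+1})$, and this interval contains the probe. Since $k^j\le k_j+T$, the buffer at each time in $[k_j+N,k^j]$ contains the whole probe. By Lemma~\ref{lem:feas}, all these updates have value at most $\Gamma$, so none is skipped when $h\ge\Gamma$. By \eqref{eq:bounds} and \eqref{eq:growth},
\[
\|x(t)\|\le C_\Gamma^T(\|x(k_j)\|+\omega),\qquad k_j\le t\le k^j.
\]
The buffer at $k^j$ comes entirely from mode $i$, so Lemma~\ref{lem:decay} applies to $K(k^j)$ with $\gamma=\Gamma$. This gain is used until the cycle ends, and hence
\[
\|x(t)\|\le\sqrt\Gamma\,\rho^{t-k^j}\|x(k^j)\|+\frac{\sqrt\Gamma}{1-\rho}\,\omega,\qquad k^j\le t\le k_{j+1}.
\]
With $c_1:=\sqrt\Gamma\,\big((C_\Gamma/\rho)^T+4\Gamma\big)$, the two bounds give
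\begin{equation}\label{eq:clean}
\|x(t)\|\le c_1\rho^{t-k_j}\|x(k_j)\|+c_1\omega,\qquad k_j\le t\le k_{j+1}.
\end{equation}
The constant $c_1$ does not depend on $h$. Choose $h_0>\max\{T,\Gamma\}$ with $c_1\rho^{h_0/2}\le1$, and put $\mu:=\sqrt{\max\{\rho,\lambda_0\}}$. A cycle lasts at least $h_0$ steps, so every completed clean cycle satisfies
\begin{equation}\label{eq:contract}
\|x(k_{j+1})\|\le\mu^{k_{j+1}-k_j}\|x(k_j)\|+c_1\omega.
\end{equation}

\medskip
\emph{Step 2: Any cycle loses at most a constant factor.}
Put $c_2:=\max\{c_1,\,3\sqrt h\,(C_h/\mu)^h\}$. We claim that every cycle satisfies
\begin{equation}\label{eq:any}
\|x(t)\|\le c_2\mu^{t-k_j}\|x(k_j)\|+c_2\omega,\qquad k_j\le t\le k_{j+1}.
\end{equation}
In case (ii) every cycle is clean, and the claim follows from \eqref{eq:clean}.

In case (i), the first probe lies in one mode because $\tau>T$, so the update at time $N$ is accepted. By g3), from then on $K(t)$ and $P(t)$ obey \eqref{eq:bounds} with $\gamma=h$. Let $t_0:=k_j+h-1$. By g2),
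\[
\V(t)\le\max\{\lambda_0\V(t-1),\delta_V\},\qquad t_0<t<k_{j+1}.
\]
Iterating, and using $\|x(t)\|^2\le\V(t)\le h\|x(t)\|^2$, we get
\[
\|x(t)\|\le\sqrt h\,\mu^{t-t_0}\|x(t_0)\|+\omega,\qquad t_0\le t<k_{j+1}.
\]
At most $h$ steps of the cycle remain: the $h-1$ steps before $t_0$, and the last one. Applying \eqref{eq:growth} with $\gamma=h$ to these gives, for all $t\in[k_j,k_{j+1}]$,
\[
\|x(t)\|\le\sqrt h\,(C_h/\mu)^h\mu^{t-k_j}(\|x(k_j)\|+\omega)+2C_h\omega.
\]
This implies \eqref{eq:any}.

\medskip
\emph{Step 3: Few cycles are spoiled.}
Cycles are longer than $T$, so a switching instant can spoil only the cycle that contains it and the next one. Let $k_j\le k<k_{j+1}$ and $0\le l\le j$. The cycles $l,\dots,j-1$ can be spoiled only by instants in $(k_l-T,k)$, of which there are at most $(k-k_l)/\tau+2$. Thus at most $2(k-k_l)/\tau+4$ of these cycles are spoiled.

Apply \eqref{eq:contract} to the completed clean cycles, and \eqref{eq:any} to the other completed cycles and to $[k_j,k]$. This gives
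\[
\|x(k)\|\le\Pi_0\|x(0)\|+c_2\omega\Big(1+\sum_{l=1}^j\Pi_l\Big),\qquad \Pi_l:=c_2^{\,5+2(k-k_l)/\tau}\mu^{k-k_l}.
\]
Take
\[
\nu:=\sqrt\mu,\qquad \bar\tau:=\max\Big\{h,\ \frac{4\ln c_2}{\ln(1/\mu)}\Big\}.
\]
For $\tau\ge\bar\tau$ we have $\Pi_l\le c_2^5\nu^{k-k_l}$. The $k_l$ are distinct integers, so the sum is at most $c_2^5/(1-\nu)$. This proves \eqref{eq:isps} with $c:=c_2+c_2^6/(1-\nu)$.
\end{proof}

\begin{remark}[Form of the statement]
The guards need no additional tuning parameter. If $h:=\lceil1/(1-\lambda_0)\rceil$, then case (i) gives ISpS for all $\bar d\le\delta_d$, all $\lambda_0\in[1-1/h_0,1)$ and all $\tau\ge\bar\tau$. This is the form of Theorem 3.2 of \citet{liu}, with thresholds of our own. That theorem also confines $\delta_\epsilon$ and the size of the region $\{\V\le\delta_V\}$ to certain intervals. Here every $\delta_\epsilon\ge\bar w$ and every $\delta_V>0$ is allowed. Case (i) covers switches that occur during a probe, and switches that are noticed late or never.
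\end{remark}

\begin{remark}[Relative to earlier proofs]
The proof in \citet{liu} compares \eqref{eq:sdp} with a noise-free SDP, analyzes buffers that mix two modes, introduces model-based Lyapunov functions to argue for \eqref{eq:timing}, and treats entry to and exit from a small ball separately. None of these steps is needed here. Its noise threshold also involves the condition number of the online data, which varies with the trajectory. We avoid this by estimating the error in $X_kG$ directly, without expanding the quadratic constraint.

Several ingredients are borrowed. The bound on $K$ through the cost is from \citet{rotulo}. The observation behind Step 2, that an unnoticed switch is harmless while the test passes, is made informally at the end of the appendix of \citet{liu}. Step 3 is a standard dwell-time count; see \citet{hespanha}.
\end{remark}

\section{An Example of Divergence}\label{sec:example}

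The constraint in \eqref{eq:sdp} certifies the decay of $x'P^{-1}x$, whereas the test watches $x'Px$. A stabilizing gain can therefore fail the test and trigger one probe after another. We use this to show that \eqref{eq:timing} cannot simply be deleted from case (ii). Let
\begin{equation}\label{eq:plant}
A=\begin{bmatrix}0&1\\2&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad N=5,\qquad T=9.
\end{equation}
This controllable mode is active at all times and $d\equiv0$, so every requirement of small noise and long dwell time is met.

\begin{proposition}\label{prop:counter}
For the plant \eqref{eq:plant}, let $\alpha,\delta_\epsilon,\delta_V>0$ and $\lambda_0\in[0.1,1)$. There are noise-free offline data, with input persistently exciting of order $3$, such that for every choice of probes the original controller has $k_j=8j$ and $k^j=8j+7$, all its SDPs are feasible, and $\|x(8j)\|\to\infty$. In particular, the closed loop is not ISpS.
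\end{proposition}

\begin{proof}
\emph{Step 1: The SDP for large data.}
Consider minimizing $\tr(P)+\tr(KPK')$ subject to $P\succeq I$ and $(A+BK)P(A+BK)'\preceq P-I$. This is the linear quadratic regulator problem with unit weights. Its unique solution consists of the Riccati gain $K_\star$ and the solution $P_\star$ of $FP_\star F'=P_\star-I$, where $F:=A+BK_\star$; see \citet[Section 3]{depersis}. For \eqref{eq:plant}, the Riccati solution is $\diag(p-1,p)$ with $p=(5+\sqrt{33})/2$. With $f:=2/(1+p)\approx0.314$, this gives
\[
K_\star=[\,f-2\ \ 0\,],\qquad F=\begin{bmatrix}0&1\\ f&0\end{bmatrix},\qquad P_\star=\frac{\diag(2,\,1+f^2)}{1-f^2}.
\]
Without noise, $X_kG=A+BK$, so every feasible point of \eqref{eq:sdp} is feasible for the regulator problem. Conversely, if $\smin(W_{k-1})>0$, then $(K_\star,P_\star)$ with $G=W_{k-1}^\dagger[K_\star'\ I]'$ is feasible for \eqref{eq:sdp}, and its last cost term is $O(\smin(W_{k-1})^{-2})$. By \eqref{eq:bounds}, compactness and uniqueness, the minimizers of \eqref{eq:sdp} satisfy
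\begin{equation}\label{eq:limit}
(K,P)\to(K_\star,P_\star)\quad\text{uniformly as }\smin(W_{k-1})\to\infty.
\end{equation}

\emph{Step 2: A reference cycle.}
Start from $e_1$, apply zero input for five steps, apply $K_\star$ for three steps, and then return to zero input. Compute $\V$ with $P_\star$, and put $q:=(1+f^2)/2\approx0.549$. The result is
\[
\begin{array}{c|ccccccccc}
l&0&1&2&3&4&5&6&7&8\\\hline
x(l)&e_1&2e_2&2e_1&4e_2&4e_1&8e_2&8e_1&8fe_2&8fe_1\\
u(l)&0&0&0&0&0&0&8(f-2)&0&0\\
\V(l)/\V(l-1)&&4q&1/q&4q&1/q&4q&1/q&f^2q&1/q
\end{array}
\]
Here $4q>1$, $1/q>1$ and $f^2q<0.06$. The test therefore passes only at $l=7$, and all outcomes are strict. Denote these samples by $\hat z(l)$. The last three are linearly independent, so
\[
\kappa:=\frac{\smin([\hat z(6)\ \hat z(7)\ \hat z(8)])}{16f}>0.
\]
The transition matrix over the eight steps is $F^3A^5=\diag(8f,4f^2)$, where $8f>2.5$ and $4f^2<0.4$.

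\emph{Step 3: Large trajectories repeat the reference cycle.}
We fix a small $\eta>0$ first and a large $R$ afterwards. Suppose that a cycle starts at time $t$ and that, with $r:=x_1(t)$,
\begin{equation}\label{eq:inv}
\begin{gathered}
r\ge R,\qquad |x_2(t)|\le\eta r,\qquad \|P(t)-P_\star\|\le\eta,\\
\smin([z(t-2)\ z(t-1)\ z(t)])\ge\kappa r.
\end{gathered}
\end{equation}
Consider the schedule that probes on $[t,t+4]$, updates at $t+5$, $t+6$ and $t+7$, and starts a new probe at $t+8$. Below, $o(1)$ refers to $R\to\infty$, uniformly over \eqref{eq:inv} and over all probes.

All three buffers contain $z(t-2)$, $z(t-1)$ and $z(t)$. The three SDPs are thus feasible, and by \eqref{eq:limit} they return $(K_\star,P_\star)+o(1)$. The probe inputs divided by $r$ are also $o(1)$. Hence, for $0\le l\le8$,
\[
z(t+l)/r=\hat z(l)+O(\eta)+o(1),\qquad P(t+l)=P_\star+O(\eta)+o(1),
\]
and
\[
x(t+8)/r=\diag(8f,4f^2)\,x(t)/r+o(1).
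\]
For small $\eta$ and large $R$, the tests at $t+1,\dots,t+8$ have the outcomes in the table, and $\V>\delta_V$ throughout. The schedule considered is therefore the one that the original controller generates. The same estimates give $x_1(t+8)\ge2r$ and $|x_2(t+8)|\le\eta r$, as well as $P(t+8)=P(t+7)=P_\star+o(1)$ and
\[
\smin([z(t+6)\ z(t+7)\ z(t+8)])/x_1(t+8)=2\kappa+O(\eta)+o(1).
\]
So \eqref{eq:inv} holds again at $t+8$, with $r$ at least doubled.

To start the induction, take $x(-9)=R(e_1+e_2)$ and $u(-9)=-2R$, so that $x(-8)=Re_1$. Continue with $z(l-8)=R\hat z(l)$ for $0\le l\le7$. The input is nonzero exactly at times $-9$ and $-2$, and is $2R$-persistently exciting of order $3$. The matrix $W_{-1}$ is $R$ times a fixed matrix of full row rank, so $P(0)=P_\star+o(1)$ by \eqref{eq:limit}. Finally, $x(0)=8fRe_1$ and $z(0)/R=\hat z(8)+o(1)$. Thus \eqref{eq:inv} holds at $t=0$ for large $R$, and $x_1(8j)\ge2^jR$ for all $j$.
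\end{proof}

The example shows that the original controller needs some modification for these rates, which include the value $\lambda_0=0.945$ used in the simulations of \citet{liu}. We make no claim of divergence for $\lambda_0<0.1$, nor that each guard is separately necessary.

\section{Conclusions}

For finitely many controllable modes, small noise and slow switching, exponential ISpS of the guarded controller follows from a uniform bound on the SDP, the controller's own decay test, and a count of the cycles spoiled by switches. The same proof covers the original controller of \citet{liu} on trajectories that satisfy its timing identities. Without guards, that controller can diverge even when there is neither noise nor switching.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:decay}}

Write $X_k=[B\ A]W_{k-1}+D$, where $\|D\|\le\sqrt T\,\bar d$. Then $A+BK=X_kG-DG$. By \eqref{eq:sdp} and \eqref{eq:bounds}, the matrix $S:=P^{-1/2}X_kGP^{1/2}$ satisfies $SS'\preceq I-P^{-1}\preceq(1-1/\gamma)I$. Hence
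\[
\|P^{-1/2}(A+BK)P^{1/2}\|\le\|S\|+\|D\|\,\|GP^{1/2}\|\le1-\frac1{2\gamma}+\bar d\sqrt{\frac{T\gamma}{\alpha}}\le1-\frac1{4\gamma}.
\]
Take powers and use $\|P^{1/2}\|\,\|P^{-1/2}\|\le\sqrt\gamma$. \qed

\subsection{Proof of Lemma \ref{lem:pe}}

We use the Cayley--Hamilton argument of \citet{green} and \citet{berberich}. Write $n=n_x$, let $\chi_0,\dots,\chi_n=1$ be the coefficients of the characteristic polynomial of $A$ in increasing degree, and put $E_r:=\sum_{l=r+1}^n\chi_lA^{l-r-1}$. Expand each $x(t+l)$ from $x(t)$ using \eqref{eq:lti}. Since $\sum_l\chi_lA^l=0$, the initial state cancels and
\[
\sum_{l=0}^n\chi_lx(t+l)=\sum_{r=0}^{n-1}E_r\big(Bu(t+r)+d(t+r)\big).
\]
Let $W:=[z(0)\ \cdots\ z(N-1)]$. The vectors $\sum_l\chi_lz(t+l)$, $0\le t\le N-n-1$, are the columns of $WZ$ for a fixed nonzero matrix $Z$ built from the $\chi_l$. Thus
\[
WZ=MH_{n+1}(u)+\Delta,\qquad M:=\begin{bmatrix}\chi_0I&\cdots&\chi_{n-1}I&I\\ E_0B&\cdots&E_{n-1}B&0\end{bmatrix},
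\]
where $\|\Delta\|\le\sqrt N\,\bar d\sum_r\|E_r\|$. Each $E_r$ is a monic polynomial in $A$ of degree $n-1-r$. The matrix $[E_0B\ \cdots\ E_{n-1}B]$ therefore has the same range as the controllability matrix, so $\smin(M)>0$. For every unit vector $v$,
\[
\|v'W\|\,\|Z\|\ge\|v'WZ\|\ge\smin(M)\,\bar w-\|\Delta\|.
\]
Dividing by $\|Z\|$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:feas}}

There are finitely many modes, so it suffices to treat a probe in one mode $i$. Choose $K_i$ such that $F_i:=A_i+B_iK_i$ is Schur stable, and let $P_i\succeq2I$ solve $F_iP_iF_i'=P_i-2I$. By continuity, there is $\theta>0$ such that $FP_iF'\preceq P_i-I$ whenever $\|F-F_i\|\le\theta$.

Let $W$ consist of the $N$ columns of $W_{k-1}$ that belong to the probe. If $\bar d\le a\bar w/(2b)$, Lemma~\ref{lem:pe} gives $\smin(W)\ge a\bar w/2$. Let $G$ equal $W^\dagger[K_i'\ I]'$ on the corresponding $N$ rows, and zero on the other rows. Then
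\[
W_{k-1}G=\begin{bmatrix}K_i\\ I\end{bmatrix},\qquad \|G\|\le g:=\frac{2(1+\|K_i\|)}{a\bar w},\qquad \|X_kG-F_i\|\le\sqrt N\,\bar d\,g.
\]
If also $\bar d\le\theta/(\sqrt N g)$, then $(K_i,P_i,G)$ is feasible, with cost at most $(1+\|K_i\|^2+\alpha g^2)\tr(P_i)$. Take $\delta_1$ to be the smallest of these noise bounds, and $\Gamma$ the largest of these cost bounds, over all modes. \qed

\end{document}
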